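# Finding maximum correlations when every triple is consistent

Claude

*Autonomous unpublished manuscript*

## Abstract

Fillmore's algorithm for the most highly correlated pair among $p$ variables discards pairs using a three-variable inequality. It computes $\Theta(p)$ correlations on average when the correlations are independent and uniform, but such arrays almost never obey the inequality. We condition the model on the inequality, in its two-sided form, and find the best possible cost. Among algorithms that are always correct on arrays obeying it, the least expected number of correlations computed is $(\frac23+o(1))\,p^2\log\log p/\log p$. The same formula holds for the closest pair in a uniformly random metric space of diameter at most 2. If we condition on positive semidefiniteness instead, then with high probability an always correct algorithm skips at most $p\log^6p$ correlations.

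## 1 Introduction

Computing a correlation takes a pass through the data, so a search for the most highly correlated pair of variables should compute as few as possible. Some can be avoided because any three variables satisfy [2]

$$|\rho_{ij}-\rho_{ib}\rho_{jb}|\le\sqrt{(1-\rho_{ib}^2)(1-\rho_{jb}^2)}.\tag{1}$$

Fillmore [1] computes all correlations with one "bridge" variable $b$, and skips a pair when (1) shows that it cannot beat the best pair so far. He proves that the expected cost is $\Theta(p)$ if the correlations are independent and uniform on $[-1,1]$, and he asks how dependence among them affects this.

Some dependence is unavoidable. Three independent uniform numbers satisfy (1) with probability only $\pi^2/16$, so in the independent model the pruning rule is not valid. There are two natural repairs: condition on (1) for all triples, or condition on positive semidefiniteness of the whole array.

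In this paper we analyze both. Our main result is that, after the first repair, the optimal expected cost for algorithms that are correct on every array satisfying (1) is

$$\left(\frac23+o(1)\right)\frac{p^2\log\log p}{\log p}.$$

A single bridge saves only $O(p\log p)$ correlations. About $\frac23p\log\log p/\log p$ bridges save almost all of them, and no adaptive strategy improves the leading constant. After the second repair, almost nothing can be saved.

Using many bridges, or pivots, is a standard idea [3]. Volnyansky and Pestov [4] prove lower bounds for pivot-based nearest neighbor search on high-dimensional random data. Our lower bounds are not restricted to pivot methods. In metrics of bounded doubling dimension, the closest pair can be found in expected time $O(p\log p)$ [5].

The work closest to our analysis is that of Kozma, Meyerovitch, Peled and Samotij [6] on uniformly random metric spaces. They do not consider search, but our main result holds in their model too, and we borrow their entropy method. Their estimate of the smallest distance is too coarse for our purpose, so we prove the auxiliary estimates we need. We know of no earlier published bound on the optimal search cost in these conditioned models.

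After fixing notation (§2), we treat the second repair, which is easier (§3). We then give the algorithm (§4), analyze it (§5), and prove the matching lower bound (§6).

## 2 Problem formulation and notation

An algorithm reads entries of a symmetric array one at a time, adaptively, and outputs a pair. Its *cost* is the number of distinct entries read. It is *exact* for a class of arrays if it outputs a best pair on every array in the class, whatever its random choices.

We write $L=\log p$ (natural logarithm) and assume $p$ is large. The letters $c,C$ denote positive constants. "With high probability" means with probability $1-o(1)$.

We treat two models together, in common coordinates $y_{ij}$.

**Model C.** The $\rho_{ij}$ are independent and uniform on $[-1,1]$, conditioned on (1) for all triples. Put $y=\frac{\sqrt3}{2}\arcsin\rho$ and $\beta=\pi\sqrt3/12$. Lebesgue measure in $\rho$ becomes $\lambda(dy)=w(y)\,dy$ on $J=[-3\beta,3\beta]$, where $w(y)=\frac2{\sqrt3}\cos\frac{2y}{\sqrt3}$. The points $y=\pm\beta$ correspond to $\rho=\pm\frac12$.

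**Model M.** The distances $d_{ij}$ are independent and uniform on $[0,2]$, conditioned on all triangle inequalities. Put $y=\frac32-d$, $\beta=\frac12$, $J=[-\beta,3\beta]$ and $w=1$.

In both models we seek the largest $y_{ij}$. Call an array with entries in $J$ *admissible* if, for all distinct $i,j,b$,

$$y_{ij}+|y_{ib}-y_{jb}|\le3\beta,\qquad -y_{ij}+|y_{ib}+y_{jb}|\le3\beta.\tag{2}$$

For each triple these are the four inequalities $\pm y_{ij}\pm y_{ib}\pm y_{jb}\le3\beta$ with an odd number of minus signs. Each model is the product of copies of $\lambda$, conditioned on admissibility. From §4 on, "exact" refers to the class of admissible arrays.

The function $w$ is concave on $J$, at least 1 on $[-\beta,\beta]$, at most 1 elsewhere, and equal to 1 at $\pm\beta$. Moreover,

$$\lambda(J)=2,\qquad\lambda[-\beta,\beta]=1,\qquad\lambda[l,u]\le1+(u-l-2\beta).\tag{3}$$

In Model C the last inequality follows from $\lambda[l,u]\le2\sin((u-l)/\sqrt3)$ and concavity of the sine.

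Let $V_p$ be the product measure of the admissible set. This set contains the cube with sides $[-\beta,\beta]$, so $V_p\ge1$. The law of the array is log-concave and invariant under relabeling. In Model C it is also invariant under *switching*, which negates all entries at one index.

## 3 Warm-up

In this section we condition on positive semidefiniteness, so the input is a uniformly random correlation matrix.

**Proposition 1.** *On a uniformly random correlation matrix, an algorithm that is exact for correlation matrices skips at most $pL^6$ entries with high probability.*

*Proof.* The input can be written as $\rho_{ij}=W_{ij}/\sqrt{W_{ii}W_{jj}}$, where $W=G^TG/p$ and $G$ is a $(p+1)\times p$ standard Gaussian matrix (see [7]). Let $W$ have eigenvalues $\mu_1\le\dots\le\mu_p$ and unit eigenvectors $v_s$. By Gaussian and spherical tail bounds, with high probability all $W_{ii}$ lie in $[\frac12,2]$, and all $\rho_{ij}$ and all coordinates of the $v_s$ are $O(\sqrt{L/p})$.

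Szarek [8] proved that the $s$th smallest singular value of a $p\times p$ standard Gaussian matrix is at most $\epsilon s/\sqrt p$ with probability at most $(C\epsilon)^{s^2}$. An extra row only increases singular values. So with high probability $\mu_s\ge L^{-2/5}s^2/p^2$ for all $s$.

Suppose these events hold and the algorithm skips a set $H$ of $m=\lfloor pL^6\rfloor$ pairs other than its output. Identify $\mathbb R^H$ with the symmetric matrices supported on $H$, and put $T=m/(4L)$. Let $\Pi$ be the orthogonal projection onto the subspace where $v_s^T\Delta v_t=0$ whenever $st\le T$. There are at most $m/2$ conditions, so at least $m/3$ diagonal entries of $\Pi$ are at least $1/4$.

On this subspace, $\|W^{-1/2}\Delta W^{-1/2}\|_F^2$ equals the positive semidefinite form

$$Q(\Delta)=\sum_{st>T}\frac{(v_s^T\Delta v_t)^2}{\mu_s\mu_t}.$$

Since $\sum_{st>T}(st)^{-2}=O(L/T)$, each coordinate vector $e$ has

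$$Q(e)\le C(L/p)^2L^{4/5}p^4L/T=O(pL^{-6/5}).$$

Comparing traces gives $\sum_eQ(\Pi e)\le\sum_eQ(e)$. Hence some $e$ has both $\Pi_{ee}\ge1/4$ and $Q(\Pi e)=O(pL^{-6/5})$.

Put $\Delta=\Pi e/\sqrt{Q(\Pi e)}$. Then $W+\Delta$ is positive semidefinite and $\Delta_e\ge cL^{3/5}/\sqrt p$. The corresponding correlation matrix agrees with everything the algorithm read, but its entry at $e$ exceeds the entry at the output. This contradicts exactness. □

## 4 The main algorithm

We now turn to Models C and M. The algorithm is that of [1], with many bridges and with the pairs taken in order of their bounds, as in [3].

**Algorithm 1.**

1. Read every entry involving one of the first $k$ indices, the bridges. Let $y^*$ be the largest.
2. For each remaining pair, set $r_{ij}=\min_{b\le k}\,(3\beta-|y_{ib}-y_{jb}|)$.
3. Go through these pairs in decreasing order of $r_{ij}$. If $r_{ij}>y^*$, read $y_{ij}$ and update $y^*$.
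4. Output a pair attaining $y^*$.

By (2), the algorithm is exact. Step 3 never reads a pair whose bound is below the true maximum, because a maximizing pair is handled before any such pair.

## 5 Analysis of the main algorithm

**Theorem 1.** *Fix $\varepsilon>0$ and let $k=\lceil(\frac23+\varepsilon)\,p\log L/L\rceil$. In Models C and M, Algorithm 1 has expected cost at most $kp+O(p^2/L)$.*

We first show that few entries go far beyond $\pm\beta$ (Lemma 1) and draw some consequences (Lemmas 2 and 3). We then count the useful bridges for a pair (Lemma 4) and locate the maximum (Lemma 5).

**Lemma 1.** *For $t\ge0$, $\ \Pr[\,|y_{12}|>\beta+t/\sqrt p\,]\le Cp^{-1/2}e^{-ct}$.*

The conditioning scheme, quantile boxes and cube-root recursion in the proof come from [6]. We also use the fact that marginals of log-concave densities are log-concave, as are their one-dimensional distribution and survival functions [9].

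*Proof. Step 1: one entry.* Let $Y\in J$ have a log-concave density $g$ and quantile function $q$. Put $\phi(s)=w(q(s))/g(q(s))$. Then $\int_A\phi=\lambda(q(A))$, and the entropy of $Y$ relative to $\lambda$ is $h=\int_0^1\log\phi$. For $0\le\zeta\le\frac14$, set

$$l=q(\zeta),\quad u=q(1-\zeta),\quad\chi=\phi-1-\log\phi\ge0,\quad\Psi=\int_\zeta^{1-\zeta}\chi .$$

Let $s<t\le\frac12$. Log-concavity of the distribution function gives $g(q(s))/s\ge g(q(t))/t$. It also makes $q(s)$ convex in $\log s$, so

$$q(2t)-q(s)\le(2t/s)\,(q(2t)-q(t)).$$

As $w$ is concave and nonnegative, it follows that $w(q(s))\le(2t/s)\,w(q(t))$. Thus $\phi(s)\le2(t/s)^2\phi(t)$.

Taking $t=s+\zeta$ and using $\log\phi\le\chi/2+C$, we get

$$\int_0^\zeta\log\phi\le C\zeta+\frac12\int_\zeta^{2\zeta}\chi.$$

The upper tail is symmetric. The middle range contributes $\lambda[l,u]-(1-2\zeta)-\Psi$ to $h$. By (3),

$$h+(2\beta-u+l)+\Psi/2\le C\zeta.\tag{4}$$

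Since $1\le2\phi+C\chi$ and $\phi\le2+C\chi$, every measurable $B\subseteq[l,u]$ also satisfies

$$\Pr[Y\in B]\le2\lambda(B)+C\Psi,\qquad\lambda(B)\le2\Pr[Y\in B]+C\Psi.\tag{5}$$

*Step 2: conditioning.* Let $F_m$ consist of the entries involving the last $m$ indices, and let $h_m$ be the entropy of $y_{12}$ given $F_m$, relative to $\lambda$. The $h_m$ are finite, nonincreasing and at most $\log2$. The chain rule and symmetry give

$$0\le\log V_p\le\sum_{m=0}^{p-2}(p-m-1)h_m.\tag{6}$$

Fix $m\le p-5$ and put $\Delta_m=h_m-h_{m+1}$. Given $F_m$, the triple $(y_{12},y_{13},y_{23})$ has entropy at least $h_m+2h_{m+1}$. Its mean Kullback–Leibler divergence from the product of its conditional marginals is therefore at most $2\Delta_m$. The triple always satisfies (2), so the divergence is at least the probability that the product law violates (2).

Let $\zeta^3$ be the sum of these violation probabilities over the ten triples in $\{1,\dots,5\}$. It is a function of $F_m$, and $E\zeta\le(20\Delta_m)^{1/3}$. Define $l_e,u_e,\Psi_e$ from the conditional law of each of the ten entries, at this level $\zeta$. If $\zeta>\frac14$, set them all to zero. Then (4) and (5) hold in all cases, and the conditional mass outside $[l_e,u_e]$ is at most $4\zeta$.

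For each triple, the box $\prod[l_e,u_e]$ satisfies (2). Otherwise the orthant beyond a point just inside a violating corner would have product probability greater than $\zeta^3$. So each of the four inequalities has nonnegative slack at its extreme corner.

Put $\tau_e=2\beta-u_e+l_e$, and let $T_{ijb}$ be the sum of $\tau_e$ over a triple. The four slacks sum to $2T_{ijb}$. By symmetry $E\tau_{12}\ge0$, and (4) gives

$$h_m+E\tau_{12}+E\Psi_{12}/2\le C\Delta_m^{1/3}.\tag{7}$$

In particular, $h_{m+1}>0$ implies $h_{m+1}^{-2}-h_m^{-2}\ge2\Delta_m/h_m^3\ge c$. Hence $h_m\le C/\sqrt{m+1}$ for all $m$, and then (6) gives $h_{\lfloor p/2\rfloor}\ge-C/\sqrt p$.

We can therefore choose $m\in[p/4,p/2]$ with $\Delta_m=O(p^{-3/2})$. By (7), the quantities $\zeta$ and $\Psi_{12}$ and all the slacks have mean $O(p^{-1/2})$.

*Step 3: the tail.* Add the two slacks of a triple in which $y_{12}$ has a minus sign, and subtract the other two. The result is $2(u_{12}+l_{12})$. Also, with $b,b'\in\{3,4,5\}$,

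$$6\tau_{12}=2\sum_bT_{12b}-\sum_{b<b'}(T_{1bb'}+T_{2bb'})+2T_{345}.$$

Hence $E|u_{12}-\beta|+E|l_{12}+\beta|=O(p^{-1/2})$.

By (5), $\Pr[y_{12}>\beta]\le C_0/\sqrt p$, and $2\Pr[y_{12}>\beta-z]\ge z-C/\sqrt p$ for $0<z\le\beta$. For a large constant $K$, the function $S(t)=\Pr[y_{12}>\beta+tK/\sqrt p]$ therefore has $S(-1)\ge eS(0)$. It is log-concave, so $S(t)\le S(0)e^{-t}$ for $t\ge0$. The same argument applies to $-y_{12}$. □

**Definition 1.** We use the scales $a\ll a'\ll x_0\ll D_0$ and a small number $\xi$:

$$a=\frac{L^{1/4}}{\sqrt p},\quad a'=\frac{L^{2/5}}{\sqrt p},\quad x_0=\sqrt{\frac{3L}{2p}},\quad D_0=\frac{L^2}{\sqrt p},\quad\xi=L^{-1/20}.$$

(a) The *excess* of an entry is $\delta_{ij}=|y_{ij}|-\beta$. The entry is *large* if $\delta_{ij}>a$. The *core* is the interval of values with excess at most $-4D_0$.

(b) An array is *tame* if all excesses are at most $D_0$ and at most $p^{3/2}L^{-10}$ entries are large.

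(c) An array is *dense* if the following holds for every index set $U$ with $|U|\ge\xi p$ and all signs $(\sigma_i)_{i\in U}$: at least $a'|U|^2/8$ pairs in $U$ have $-\sigma_i\sigma_jy_{ij}\in[\beta-a',\beta]$.

By Lemma 1 and Markov's inequality, the array is tame with probability $1-O(L^{-10})$.

When all excesses are at most $D_0$, condition (2) takes a simpler form:

$$\text{each triple of entries with negative product has total excess at most }0.\tag{8}$$

In particular, replacing an entry by a core value preserves admissibility. An event on which all excesses are at most $D_0$ is *stable at* an entry if every such replacement of that entry preserves the event.

**Lemma 2.** *Condition on an event that is stable at $e$, and on any information about the other entries. Then $y_e$ has density at most $1+O(D_0)$ relative to $\lambda$.*

*Proof.* Given the event and all other entries, $y_e$ has law $\lambda$ conditioned on a set containing the core. The core has measure $1-O(D_0)$. Averaging preserves the bound. □

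**Lemma 3.** *(a) $V_{p+1}\ge e^{-Cap}V_p$. (b) The array is tame and dense with probability $1-O(L^{-10})$.*

*Proof.* (a) Fix a tame array, and draw a new row from the product measure conditioned on $[-\beta+a,\beta-a]^p$. This cube has measure $e^{-O(ap)}$. By (8), a violation needs a large old entry and two new entries with excess above $-D_0$. The expected number of violations is $O(p^{3/2}L^{-10}D_0^2)=o(\sqrt p/L)$.

So, with probability at least $\frac12$, some set $S$ of $\lfloor\sqrt p/L\rfloor$ new entries meets every violation. There are at most $e^{\sqrt p}$ choices of $S$, so one choice works for a set of rows of measure $e^{-O(ap)}$. Letting the entries in $S$ range over the core instead gives admissible extensions of measure $e^{-O(ap)}$. Integrate over tame arrays.

(b) We bound the measure of the tame arrays that are not dense. There are at most $\exp(p^{3/2})$ choices for the large positions, and each large entry ranges over a set of measure at most 1. The other entries range over a product set of measure at most $e^{ap^2}$.

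Under the normalized measure on that product set, Chernoff's bound shows that a given $(U,\sigma)$ fails with probability at most $\exp(-ca'\xi^2p^2)$. There are at most $3^p$ choices of $(U,\sigma)$, and $a'\xi^2\gg a$. The total measure is thus at most $\exp(-p^{3/2})$, while $V_p\ge1$. □

Let $\mathcal G_D$ be the event that the array is dense and all excesses are at most $D$. Let $N_{ij}(x)$ be the number of indices $b$ with

$$|y_{ib}|,|y_{jb}|\le\beta\quad\text{and}\quad|y_{ib}-y_{jb}|\ge2\beta-x.$$

Each such $b$ proves that $y_{ij}\le\beta+x$. The next lemma bounds the lower tail of this count as if it were Poisson with mean $px^2$.

**Lemma 4.** *Fix $K\ge1$ and $\theta\in(0,\infty]$. Uniformly over $x_0/K\le x\le D\le\min(Kx,D_0)$ and measurable $A\subseteq J$,*

$$E\big[e^{-\theta N_{12}(x)};\ y_{12}\in A,\ \mathcal G_D\big]\le\lambda(A)\exp\big(-(1-e^{-\theta}-o(1))\,px^2\big).$$

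*For $\theta=\infty$, read $e^{-\theta N}$ as the indicator of $N=0$.*

*Proof. Step 1: removing two rows.* Let $R$ range over the restrictions to $\{3,\dots,p\}$ of arrays in $\mathcal G_D$. Consider the rows $z$ that extend $R$ admissibly and have all excesses at most $D$. Let $v(R)$ be their measure, and let $\nu_R$ be the product measure conditioned on them. Put $\kappa(R)=Ee^{-\theta N}$, where $N$ is the count for two independent rows from $\nu_R$.

The left side of the lemma is at most

$$\lambda(A)V_p^{-1}\int v(R)^2\kappa(R)\,dR.$$

Two such rows can be joined by any core value, so $\int v(R)^2dR\le2V_p$. By Lemma 3(a), for a large constant $C'$, those $R$ with $v(R)<e^{-C'ap}$ contribute at most $\lambda(A)e^{-ap}$. This is negligible because $px^2\le L^4$. It remains to bound $\kappa(R)$ when $v(R)\ge e^{-C'ap}$.

*Step 2: entries with excess above $a'$.* Form a graph on the signed indices $(b,\sigma)$ by joining $(b,\sigma)$ to $(b',\sigma')$ when $-\sigma\sigma'y_{bb'}\in[\beta-a',\beta]$. By (8), the entries of $z$ with excess above $a'$, taken with their signs, form an independent set $I$. By density, any $s\ge2\xi p$ vertices span at least $a's^2/32$ edges, so one of them has at least $a's/16$ neighbors among them.

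We apply the procedure of Kleitman and Winston [10]. While more than $2\xi p$ vertices remain, take one of largest remaining degree, breaking ties in a fixed order. If it lies in $I$, record it and delete it with its neighbors. Otherwise delete it alone.

At most $t=1+16\log(1/\xi)/a'$ vertices are recorded. They determine the final remaining set, which contains the rest of $I$. Therefore

$$\sum_I(2D)^{|I|}\le e^{4\xi pD}\sum_{j\le t}\frac{(4pD)^j}{j!}\le\xi^{-t}e^{8\xi pD}=e^{O(\xi px)}.$$

*Step 3: comparison with a product law.* Put $\bar z_b=z_b$ if $\beta-x\le|z_b|\le\beta$, and $\bar z_b=0$ otherwise. The count $N$ depends only on the barred rows. Let $\pi$ be the law of $\bar z_b$ when $z_b$ has law $\lambda$ conditioned on having excess at most $a'$.

Split the rows according to $I$. A coordinate in $I$ ranges over measure at most $D$ and has $\bar z_b=0$. Among values with excess at most $a'$, those with $\bar z_b=0$ have measure at least $\frac12$. So the law of $\bar z$ under $\nu_R$ is at most $M\pi^{\otimes(p-2)}$, where

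$$M=v(R)^{-1}(1+2a')^p\sum_I(2D)^{|I|}\le e^{O(\xi px)}.$$

*Step 4: many copies.* Take $r=\lceil\sqrt\xi/x\rceil$ and independent rows $z^1,\dots,z^r,\tilde z^1,\dots,\tilde z^r$ from $\nu_R$. Two applications of Jensen's inequality (the complete bipartite case of Sidorenko's inequality [11]), followed by Step 3, give

$$\kappa(R)^{r^2}\le E\prod_{i,j}e^{-\theta N(z^i,\tilde z^j)}\le M^{2r}\big(Ee^{-\theta Z}\big)^{p-2}.$$

Here $Z$ counts the pairs at distance at least $2\beta-x$ between two independent samples of size $r$ from $\pi$.

One pair qualifies with probability $(1+o(1))x^2$, since the relevant region consists of two triangles of area $x^2/2$. By Bonferroni's inequality and $rx\to0$,

$$\Pr[Z\ge1]\ge(1-o(1))r^2x^2-O(r^3x^3+r^4x^4)=(1-o(1))r^2x^2.$$

Hence $\log\kappa(R)\le(2/r)\log M-(1-e^{-\theta}-o(1))px^2$. The first term is at most $O(\sqrt\xi\,px^2)$, which completes the proof. □

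**Lemma 5.** *Fix $\eta\in(0,1)$. With probability $1-O(L^{-10})$, all excesses are at most $(1+\eta)x_0$ and some entry exceeds $\beta+(1-\eta)x_0$.*

*Proof. Upper bound.* If $y_{12}>\beta+x$, then $N_{12}(x)=0$. Entries below $-\beta-x$ are handled by switching in Model C and do not occur in Model M. So Lemma 4 gives

$$\Pr[\delta_{12}>x,\ \mathcal G_D]\le2De^{-(1-o(1))px^2}.$$

Apply this with $x=D/2$ for each $D=2^{-j}D_0\ge3x_0$. Each bound is at most $p^{-3.3}$. By Lemma 3(b) and a union bound, $\mathcal G_{3x_0}$ has probability $1-O(L^{-10})$.

Now take $D=3x_0$ and $x=(1+\eta)x_0$. The sum over all pairs is at most $p^{3/2-(3/2)(1+\eta)^2+o(1)}\le p^{-\eta}$.

*Lower bound.* Put $x=(1-\eta)x_0$. Let $\mathcal S$ be the set of pairs with excess above $x$. Let $E_S$ be the event that $\mathcal S=S$ and all excesses are at most $D_0$.

Fix a pair $ij$ sharing no index with $S$. Let $\mathcal D$ be the part of $E_S$ on which rows $i$ and $j$ each have at most $\sqrt pL^{-5}$ large entries. It is stable at the entries of these rows. Say that $b$ *blocks* if $|y_{ib}-y_{jb}|>2\beta-x-a$.

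Expose the pairs $(y_{ib},y_{jb})$ in turn, given $\mathcal D$. By Lemma 2, each blocks with two non-large entries with conditional probability at most $(1+o(1))(x+3a)^2$. So none does with probability at least $e^{-(1+o(1))px^2}$.

Condition on this as well. The event is still stable. Given row $i$, each $b$ with $y_{ib}$ large blocks with probability $O(D_0)$, and likewise for row $j$. These probabilities sum to $O(L^{-3})$. Thus, given $\mathcal D$, nothing blocks with probability at least $e^{-(1+o(1))px^2}$.

When nothing blocks, $y_{ij}$ may be moved anywhere in $(\beta+x,\beta+x+a]$. This interval has measure at least $a/2$, and $\lambda(J)=2$. Hence

$$\Pr[E_{S\cup\{ij\}}]\ge\tfrac a4e^{-(1+o(1))px^2}\Pr[\mathcal D]\ge p^{-2+\eta}\Pr[\mathcal D].$$

If $|S|=m\le p^{\eta/2}$, each tame array in $E_S$ lies in $\mathcal D$ for at least $p^2/3$ choices of $ij$. Summing over $S$ and $ij$ gives

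$$(m+1)\Pr[|\mathcal S|=m+1]\ge\tfrac13p^\eta\Pr[\text{tame},\ |\mathcal S|=m].$$

Summing over $m$ gives $\Pr[\text{tame},\ |\mathcal S|\le p^{\eta/2}]=O(p^{-\eta/2})$.

In Model M, all entries in $\mathcal S$ are positive. For Model C, note that a graph with more than $p^{\eta/2}$ edges contains a forest with at least $p^{\eta/4}$ edges. Switching a uniformly random set of indices preserves the law and makes the signs on this forest independent and uniform. So some entry in $\mathcal S$ is positive, except with probability at most $2^{-p^{\eta/4}}$. □

*Proof of Theorem 1.* Choose $\eta>0$ with $(1-\eta)^3(1+\frac32\varepsilon)\ge1$, and put $x=(1-\eta)x_0$. Apply Markov's inequality and Lemma 4 with $\theta=\eta$ and $D=2x_0$:

$$\Pr[N_{ij}(x)<(1-\eta)px^2,\ \mathcal G_D]\le e^{-(\eta^2/2-o(1))px^2}.$$

By Lemmas 3 and 5, with probability $1-O(L^{-10})$ the maximum exceeds $\beta+x$ and $N_{ij}(x)\ge\frac32(1-\eta)^3L$.

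By symmetry, given $N_{ij}(x)$, the bridges miss all the indices it counts with probability at most $e^{-kN_{ij}(x)/p}$. For counts this large, that is at most $1/L$. If the bridges include one such index, then $r_{ij}\le\beta+x$ and the pair is skipped. So step 3 reads each pair with probability $O(1/L)$. □

## 6 A matching lower bound

An adaptive algorithm could use partial bridges, or choose different bridges for different variables. We show that no such strategy helps to leading order.

**Theorem 2.** *Fix $0<\alpha<\frac23$. In Models C and M, every exact algorithm has cost greater than $Q=\alpha p^2\log L/L$ with probability $1-o(1)$, uniformly over algorithms.*

Fix the algorithm's random choices. Choose constants $\eta\in(0,1)$ and $\gamma'$ with

$$\gamma:=\tfrac32\alpha(1+\eta)^5<\gamma'<1.$$

Put $x=(1+\eta)x_0$ and $h=\gamma\log L/(1+\eta)$. Throughout this section we condition on all excesses being at most $x$. This event has high probability by Lemma 5, and it is stable at every entry.

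**Definition 2.** (a) An index $b$ *covers* $ij$ if $|y_{ib}-y_{jb}|\ge2\beta-x-a$. The cover is *seen* if both entries have been read.

(b) An entry is *extreme* if its excess is at least $-3x$. Both entries of a cover are extreme.

(c) The *weight* of a non-large entry is $\omega_{ib}=\max(0,\delta_{ib}+x+2a)$. Large entries have weight zero.

Given a non-large entry $y_{ib}$, the non-large values of $y_{jb}$ that complete a cover lie in an interval of length $\omega_{ib}$. The weight thus measures the fraction of pairs at $i$ that the entry could help to discard.

**Lemma 6.** *When an exact algorithm stops, every unread pair other than its output has a seen cover.*

*Proof.* Suppose $ij$ has none. Set $y_{ij}=\beta+x+a$ and set all other unread entries to zero. Triples containing a zero satisfy (8). Triples with three read entries are unchanged. Triples consisting of $ij$ and two read entries satisfy (2), because those entries do not form a cover. The new array is admissible and produces the same output, but $ij$ is its unique maximum. □

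**Lemma 7.** *Stop the algorithm after at most $Q$ readings, and let $n_b$ be the number of entries read at index $b$. With high probability:*

*(a) For every $b$, at most $C(xn_b+L)$ of the entries read at $b$ are extreme.*

*(b) The entries read have total weight at most $hp/(1+\eta)$.*

*(c) For every $i$ and every set $B$ of at most $p^{2/3}$ other indices with $\sum_{b\in B}\omega_{ib}\le h$, there are at least $pL^{-\gamma}/2$ indices $j$ such that no $b\in B$ covers $ij$ with two non-large entries.*

*Proof.* The choice of the next entry depends only on entries already read, so Lemma 2 applies at each reading.

(a) Each new entry is extreme with conditional probability at most $9x$. Apply Chernoff's bound to the first $n$ readings at $b$, and take a union bound over $b$ and $n$.

(b) Each new weight has conditional mean at most $(1+o(1))(x+3a)^2=(1+o(1))x^2$, and conditional second moment $O(x^3)$. By Chebyshev's inequality for martingales, the total is with high probability at most $(1+\eta)x^2Q=hp/(1+\eta)$.

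(c) Fix $i$ and $B$, condition on row $i$, and suppose that the weight condition holds. Expose the entries $y_{jb}$, $b\in B$, for one $j\notin B\cup\{i\}$ after another. By Lemma 2, each $j$ has the required property with conditional probability at least

$$\prod_{b\in B}\big(1-(1+o(1))\omega_{ib}\big)\ge e^{-(1+\eta)h}=L^{-\gamma}.$$

Chernoff's bound gives failure probability at most $e^{-cp/L}$. There are only $\exp(O(p^{2/3}L))$ choices of $(i,B)$. □

*Proof of Theorem 2.* Suppose that the array is tame, the conclusions of Lemma 7 hold, and the algorithm stops within $Q$ readings. Call $b$ *heavy* if $n_b\ge pL^{-\gamma'}$, and *light* otherwise. There are at most $2QL^{\gamma'}/p=o(p)$ heavy indices.

For light $i$, let $B_i$ be the set of heavy $b$ for which $y_{ib}$ was read and is extreme. By (a), $|B_i|\le p^{2/3}$. An entry joining a light index to a heavy one has just one light end, so (b) gives

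$$\sum_{i\text{ light}}\ \sum_{b\in B_i}\omega_{ib}\le\frac{hp}{1+\eta}.$$

Hence the inner sum is at most $h$ for at least $(\eta/(1+\eta)-o(1))p$ light indices. By (c), there are $\Omega(p^2L^{-\gamma})$ pairs with no seen cover that uses a heavy index and two non-large entries.

By Lemma 6, each of these pairs, apart from the output, falls into one of three classes.

- It was read. There are at most $Q=O(p^2\log L/L)$ such pairs.
- It has a seen cover through a light index. By (a), the number of such pairs is at most
$$C\sum_{b\text{ light}}(x^2n_b^2+L^2)\le C(x^2pL^{-\gamma'}Q+pL^2)=O(p^2L^{-\gamma'}\log L).$$
- It has a seen cover containing a large entry. By tameness and (a), there are $O(p^{3/2}L^{-10}\cdot xp)=O(p^2L^{-9})$ such pairs.

All three counts are $o(p^2L^{-\gamma})$, a contradiction. □

Letting $\varepsilon\to0$ in Theorem 1 and $\alpha\to\frac23$ in Theorem 2 gives the main result.

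**Corollary 1.** *In Models C and M, the least expected cost of an exact algorithm is $(\frac23+o(1))\,p^2\log\log p/\log p$.*

## 7 Discussion and future work

The analysis also shows what becomes of Fillmore's algorithm in Model C. It can skip $ij$ only if both $y_{ib}$ and $y_{jb}$ are extreme, where $b$ is its single bridge. By Lemma 2, row $b$ has $O(\sqrt{pL})$ extreme entries with high probability, so only $O(p\log p)$ pairs are skipped.

Most of the optimal cost is spent on finding useful entries. With high probability there are only $O(p^{3/2}\sqrt L)$ extreme entries. By Lemmas 4 and 5, with $x=0.9x_0$, they include the maximum and rule out all but at most $p$ of the other pairs. So $O(p^{3/2}\sqrt{\log p})$ entries certify an answer that takes nearly quadratic cost to find.

Three questions remain. First, our lower bounds concern algorithms that never err, and we have not determined how the cost falls when errors are allowed. Second, one could condition only on the upper bound in (1), which is the half that [1] uses. Our proofs do not cover that model. Finally, we have not optimized the power of the logarithm in Proposition 1.
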